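\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,enumitem}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{When do the limiting kernel and the spectrum determine a continuous-time locally stationary state space process?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A locally stationary sequence in continuous time has a limiting kernel and a time-varying spectral density. We ask when these objects determine the law of the path on $[0,1]$ up to an error that vanishes in total variation. We work with a class of regular, uniformly stable L\'evy-driven state space sequences of fixed relative degree whose spectral density has no zero at the times $0$ and $1$. For analytic coefficients, the limiting kernel determines the law if and only if the noise has a Gaussian part and every zero of the transfer function in the time-frequency plane is isolated, has non-zero gradient and has non-negative winding number. The spectral density does so if and only if the noise is Brownian and there is no zero. We also compute the limit of the Hellinger transform of two Gaussian sequences with the same spectral density, provided that its zeros come from simple roots with finite order of contact and that the two sequences have no common crossing into the right half-plane. The limit is a product of explicit universal factors, one for each zero.
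\end{abstract}

\section{Introduction}

The law of a centred stationary Gaussian process is a function of its spectral density. For this reason one may reflect moving average roots at will and assume that a Gaussian ARMA or CARMA model is invertible. The theory of locally stationary time series has asymptotic versions of this principle. Dahlhaus \cite{D} expressed the Kullback-Leibler divergence per observation through the time-varying spectral densities. Butucea, Meister and Rohde \cite{BMR} proved asymptotic equivalence with a white noise model whose drift is the logarithm of the spectral density. Both results concern discrete time and spectra that are bounded away from zero.

Bitter, Stelzer and Str\"oh \cite{BSS} defined local stationarity in continuous time through a limiting kernel. They showed that the sequence determines its time-varying spectral density, and they compared time-varying state space and CARMA models, two classes that coincide for constant coefficients \cite{SS}. Limit theorems and estimators based on the stationary approximations followed in \cite{StS,St}.

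In this paper we ask the converse question. Does the spectral density, or at least the limiting kernel, determine the sequence, in the sense that no test based on the whole path can asymptotically tell two candidates apart? To our knowledge this has not been studied. We consider state space sequences that are regular in the sense of Definition \ref{def:reg}. This requires smooth enough coefficients, uniform stability, a fixed relative degree and no spectral zero at the two ends of the observation window.

For analytic coefficients and any centred L\'evy noise of finite variance, Theorem \ref{thm:det} gives necessary and sufficient conditions for both kinds of determination. They involve the points where a moving average root meets the imaginary axis. Multiple roots and curves of such points are covered.

For Brownian noise and simple roots with finite order of contact, Theorem \ref{thm:hell} measures exactly what the spectral density misses. Unless the two sequences share a crossing into the right half-plane, their Hellinger transform converges to a product of Gamma function expressions. These depend only on the orders of contact and on the sides from which the roots arrive and to which they leave. For instance, the CARMA(2,1) sequences with a common autoregressive part and moving average polynomials $z\pm(t-\frac12)^2$ have the same stationary approximation in law at every time, yet their Hellinger affinity tends to $1/\sqrt2$. So invertibility cannot be assumed without loss of generality. This effect differs from the identifiability of phase under non-Gaussian noise \cite{LR} and from the exact factorization problem for non-stationary moving averages solved by Hallin \cite{Ha}.

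Two ideas are borrowed from analysis. The role of sign changes, the approximate null vectors and the scale $N^{-1/(k+1)}$ at a contact of order $k$ belong to the theory of local solvability and subellipticity \cite[Chapters 26 and 27]{Ho}, whose semiclassical form is given in \cite{DSZ}. Zero-energy determinants of the potentials $x^{2k}+vx^{k-1}$ were evaluated in terms of Gamma functions by Voros \cite{V}. We prove the versions that we need.

Section \ref{sec2} fixes the models and recalls facts on Gaussian measures. Section \ref{sec3} represents a state space sequence by an operator and provides a calculus for such operators. The Hellinger limit is derived in Section \ref{sec4}, first for a single root and then in general. Section \ref{sec5} contains the two characterizations.

\section{Preliminaries}\label{sec2}

We write $^\top$ for the transpose, $^*$ for the adjoint and a prime for a derivative. The symbol $\norm{\cdot}$ denotes Hilbert space and operator norms, $\norm{\cdot}_2$ is the Hilbert-Schmidt norm and $\norm{P-Q}_{TV}=\sup_E|P(E)-Q(E)|$. We put $\langle x\rangle=1+|x|$ and
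\[
h=1/N,\qquad D=h\,\frac{d}{dt}.
\]
All statements concern large $N$, and the constants in $\lesssim$ and $O(\cdot)$ do not depend on $N$.

\subsection{Locally stationary state space processes}

Let $L$ be a two-sided L\'evy process with mean zero, variance $\Sigma_L\in(0,\infty)$, Gaussian variance $\Sigma\ge0$ and L\'evy measure $\nu$. Then $L=\sqrt\Sigma\,W+J$, where $W$ is a standard Brownian motion and the independent process $J$ is the compensated sum of the jumps. Given a real square matrix function $A$ and real vector functions $B$ and $C$, the state space sequence of \cite[Section 4.3]{BSS} is
\[
Y_N(t)=B(t)^\top\int_{-\infty}^{Nt}\Psi_N(Nt,u)\,C(\tfrac uN)\,L(du),
\]
where $\partial_s\Psi_N(s,u)=A(\frac sN)\Psi_N(s,u)$ and $\Psi_N(u,u)=I$. Its limiting kernel, transfer function and time-varying spectral density are
\begin{gather*}
g(t,u)=1_{\{u\ge0\}}B(t)^\top e^{A(t)u}C(t),\qquad G(t,z)=B(t)^\top(z-A(t))^{-1}C(t),\\
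f(t,\lambda)=\frac{\Sigma_L}{2\pi}|G(t,i\lambda)|^2 .
\end{gather*}

\begin{Definition}\label{def:reg}
The sequence is called regular, of relative degree $d\ge1$, if
\begin{enumerate}[label=(R\arabic*)]
\item $A,B,C$ and their derivatives up to order $d-1$ are bounded and Lipschitz on $\R$,
\item the real parts of the eigenvalues of $A(t)$ are bounded above by a negative constant,
\item $B(t)^\top A(t_1)\cdots A(t_j)C(u)=0$ for $0\le j\le d-2$ and all arguments, while the function $\sigma(t)=B(t)^\top A(t)^{d-1}C(t)$ has no zero, and
\item $f(0,\lambda)>0$ and $f(1,\lambda)>0$ for all $\lambda\in\R$.
\end{enumerate}
It is called analytic if, in addition, $A,B,C$ are real analytic on $(0,1)$.
\end{Definition}

For $d=1$, condition (R3) only asks that $B^\top C\neq0$. For a time-varying CARMA (tvCARMA) sequence, $A(t)$ is the companion matrix of a monic polynomial $p(t,\cdot)$, $B(t)$ is the coefficient vector of a polynomial $q(t,\cdot)$ and $C$ is the last unit vector. Then $G=q/p$, and (R3) holds with $d=\deg p-\deg q$ if the leading coefficient of $q$ never vanishes. Conversely, every regular sequence satisfies
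\begin{equation}\label{eq:pq}
G=q/p,\qquad p(t,z)=\det(z-A(t)),
\end{equation}
where $q(t,\cdot)$ has degree $\deg p-d$ and leading coefficient $\sigma(t)$. In particular $f$ determines $d$, and the zero set
\[
Z=\{(t,\lambda)\in[0,1]\times\R: f(t,\lambda)=0\}
\]
is a compact subset of $(0,1)\times\R$.

By (R1) and (R2) there is $x_0$ with $\norm{e^{x_0A(t)}}\le\frac14$ for all $t$. Gronwall's inequality then gives $\norm{\Psi_N(s+x_0,s)}\le\frac12$ for all $s$ and large $N$. Hence $\Psi_N$ decays exponentially, and variation of constants yields $\mu>0$ with
\begin{equation}\label{eq:duh}
\norm{\Psi_N(Nt,Nt-x)-e^{xA(t)}}\lesssim hx^2e^{-\mu x},\qquad x\ge0,\ t\in\R.
\end{equation}
So $Y_N$ is well defined for large $N$ and is locally stationary with limiting kernel $g$.

\begin{Definition}
Let $P_N$ and $\tilde P_N$ be the laws of the paths of $Y_N$ and $\tilde Y_N$ on $[0,1]$. The two sequences merge if $\norm{P_N-\tilde P_N}_{TV}\to0$, and they separate if $\norm{P_N-\tilde P_N}_{TV}\to1$. A regular sequence is determined by $g$ (respectively by $f$) if it merges with every regular sequence, of any state dimension, that is driven by $L$ and has the same $g$ (respectively $f$).
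\end{Definition}

\subsection{Gaussian fields and the Hellinger transform}

For $0<s<1$ let $H_s(P,Q)=\int(dP)^s(dQ)^{1-s}$. The number $H_{1/2}$ is the Hellinger affinity. The transform is multiplicative for product measures and does not decrease under Markov kernels. By H\"older's inequality it is uniformly continuous in $(P,Q)$ for the total variation distance. Merging means $H_{1/2}\to1$ and separation means $H_{1/2}\to0$. If $\lim_NH_s(P_N,Q_N)$ exists and tends to $1$ as $s\to0$ and as $s\to1$, then $P_N$ and $Q_N$ are mutually contiguous \cite[Section V.1]{JS}.

To a bounded operator $T$ between separable complex Hilbert spaces we attach the centred circular Gaussian field with variances $\norm{T^*\varphi}^2$. If $T_1$ and $T_2$ have the same target space, $H_s(T_1,T_2)$ denotes the Hellinger transform of the two fields. For real operators it is the square of the transform of the corresponding real fields. The following facts are standard consequences of Kakutani's theorem and the Feldman-H\'ajek theory \cite{Bo}.
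\begin{enumerate}[label=(H\arabic*)]
\item $H_s(T_1,T_2)$ depends only on $T_1T_1^*$ and $T_2T_2^*$. It is multiplicative for direct sums and equals $H_s(ET_1,ET_2)$ for invertible $E$.
\item If the operators $T_jT_j^*$ are invertible and differ from $I$ by trace class operators, then
\[
H_s(T_1,T_2)=\frac{\det(T_1T_1^*)^{1-s}\det(T_2T_2^*)^{s}}{\det((1-s)T_1T_1^*+sT_2T_2^*)}.
\]
\item If $\norm{K}_2\to0$, the real or complex fields of $I$ and $I+K$ merge. Hence so do the fields of $T$ and $T(I+K)$.
\end{enumerate}

\section{State space sequences as time-varying filters}\label{sec3}

All operators below depend on $h$. We call $R$ \emph{negligible} if $\norm R=O(h)$ and $\norm R_2=O(h^{1/2})$, and we write $\equiv$ for equality up to a negligible operator. Multiplication by uniformly bounded operators preserves negligibility. By Schur's test, an integral operator on $L^2(\R)$ is negligible if its kernel satisfies
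\begin{equation}\label{eq:neg}
|R(t,t-hx)|\lesssim\langle t\rangle^{-1}\langle x\rangle^{-2}.
\end{equation}
We call $S$ \emph{moderate} if $S=S_0+S_1$ with $\norm{S_0}=O(1)$ and $\norm{S_1}_2=o(1/h)$. For moderate $S$ and negligible $R$,
\begin{equation}\label{eq:mod}
h\norm S\to0,\qquad\norm{SR}_2\to0,\qquad\norm{RS}_2\to0 .
\end{equation}

Let $\hat\R=\R\cup\{\infty\}$ be the circle with coordinate $1/\lambda$ near $\infty$. Let $\Sy$ be the class of matrix-valued functions $a$ on $\R\times\hat\R$ such that $t\mapsto a(t,\cdot)$ is Lipschitz into every $C^n(\hat\R)$ and is constant on each side of some compact interval. This class is closed under products and under composition with functions that are smooth near the range. For $a\in\Sy$ we write
\[
a(t,\lambda)=a(t,\infty)+\int e^{-i\lambda x}\check a(t,x)\,dx .
\]
After subtracting $a(t,\infty)$ and a multiple of $(1+i\lambda)^{-1}$, the function $a$ and its $\lambda$-derivatives are $O(\lambda^{-2})$. Therefore $\check a(t,x)$ and its Lipschitz constant in $t$ are $O(\langle x\rangle^{-n})$ for every $n$. The filter with transfer function $a$ is the uniformly bounded operator
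\[
\Op(a)\varphi(t)=a(t,\infty)\varphi(t)+\int\check a(t,x)\varphi(t-hx)\,dx .
\]
We also use the unitary map $\F\varphi(t)=(2\pi h)^{-1/2}\int e^{-itu/h}\varphi(u)\,du$ and the rotation $\mathsf r(t,\lambda)=(\lambda,-t)$.

\begin{Lemma}\label{lem:calc}
\begin{enumerate}[label=(\alph*)]
\item For $a,c\in\Sy$ we have $\Op(a)\Op(c)\equiv\Op(ac)$ and $\Op(a)^*\equiv\Op(a^*)$.
\item For $c\in C_c^\infty(\R^2)$ we have $\F^{-1}\Op(c)\F\equiv\Op(c\circ\mathsf r)$.
\item Let $c\in C_c^\infty(\R^2)$ and $\rho,\omega\in C_c^\infty(\R)$ with $\omega$ real. Uniformly in $u\in C_c^\infty(\R)$,
\begin{align}
\Op((i\lambda-\rho)c)^*u&=\Op(c)^*(D-\rho)^*u+O(h\norm u),\label{eq:div}\\
\Op(c)^*u&=\overline{c(t,\omega(t))}\,u+O\big(\norm{(D-i\omega)u}+h\norm u\big).\label{eq:loc}
\end{align}
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) A Lipschitz function $\phi$ that is constant on each side of a compact interval satisfies
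\begin{equation}\label{eq:lip}
|\phi(t-hx)-\phi(t)|\lesssim \operatorname{Lip}(\phi)\,h\langle x\rangle^2\langle t\rangle^{-1},
\end{equation}
because the difference vanishes unless $|t|\lesssim\langle x\rangle$. The kernel of $\Op(a)\Op(c)-\Op(ac)$ at $(t,t-hx)$ is
\[
\frac1h\check a(t,x)\big[c(t-hx,\infty)-c(t,\infty)\big]+\frac1h\int\check a(t,y)\big[\check c(t-hy,x-y)-\check c(t,x-y)\big]dy,
\]
and that of $\Op(a)^*-\Op(a^*)$ is $h^{-1}[\check a(t-hx,-x)-\check a(t,-x)]^*$. Both satisfy \eqref{eq:neg}.

(b) We have $\Op(c)\varphi(t)=(2\pi h)^{-1/2}\int e^{i\lambda t/h}c(t,\lambda)\F\varphi(\lambda)\,d\lambda$. This gives $\F^{-1}\Op(c)\F=\Op(\overline{c\circ\mathsf r})^*$, and (a) applies.

(c) Differentiating the formula in (b) gives $(D-\rho)\Op(c)=\Op((i\lambda-\rho)c)+h\Op(\partial_tc)$. This proves \eqref{eq:div} whenever $c$, $\lambda c$ and $\partial_tc$ lie in $\Sy$. Applying it with $\rho=i\omega$ to the function $(c(t,\lambda)-c(t,\omega(t)))/(i\lambda-i\omega(t))$ yields \eqref{eq:loc}.
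\end{proof}

Now fix a regular sequence. Define a white noise $\xi_1$ by $\langle\xi_1,\varphi\rangle=\sqrt h\int\varphi(hu)L(du)$, let $\xi_2$ be an independent copy and put $\xi=(\xi_1,\xi_2)$. Operators act on such fields by duality. Then $Y_N=\sqrt h\,B^\top(D-A)^{-1}C\xi_1$, where $(D-A)^{-1}$ has the kernel $h^{-1}1_{\{u<t\}}\Psi_N(Nt,Nu)$.

A \emph{cut-off} is a function $\chi\in C_c^\infty(\R,[0,1])$ such that the set $\{\chi=1\}$ lies in $[0,1]$ and contains a neighbourhood of the times that occur in $Z$. It is \emph{inner} if its support lies in $(0,1)$, and \emph{outer} if $\{\chi=1\}=[0,1]$. Both kinds exist by (R4). We define an operator $T:L^2\oplus L^2\to L^2$ and a row vector $a\in\Sy$ by
\begin{gather*}
T=(1+D)^d\big(\chi B^\top(D-A)^{-1}C,\ (1-\chi)(1+D)^{-d}\big),\\
a=(a_0,\ 1-\chi),\qquad a_0(t,\lambda)=\chi(t)(1+i\lambda)^dG(t,i\lambda).
\end{gather*}
The zero set of $a$ in $\R\times\hat\R$ is exactly $Z$.

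\begin{Proposition}\label{prop:T}
We have $T\equiv\Op(a)$. For an outer cut-off, the path of $Y_N$ on $[0,1]$ is a function of the field $T\xi$. For an inner cut-off, $T\xi$ is a function of this path and $\xi_2$. The same functions can be used for any two regular sequences with the same spectral density.
\end{Proposition}

\begin{proof}
Put $B_0=\chi B$ and $B_{j+1}^\top=B_j^\top(1+A)+h(B_j')^\top$. Then
\[
(1+D)B_j^\top(D-A)^{-1}C=B_{j+1}^\top(D-A)^{-1}C+B_j^\top C .
\]
Let $\mathcal V_j$ be the span of all rows $B(t)^\top A(t_1)\cdots A(t_i)$ with $i\le j$, and let $\mathcal V_{-1}=\{0\}$. By induction, $B_j^\top-\chi B^\top A^j$ takes values in $\mathcal V_{j-1}$. So (R3) gives $B_j^\top C=0$ for $j\le d-2$ and $B_{d-1}^\top C=\chi\sigma$. The first entry of $T$ is therefore $\chi\sigma+B_d^\top(D-A)^{-1}C$, where $B_d^\top=\chi B^\top(1+A)^d+O(h)$ vanishes outside the support of $\chi$. In the same way,
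\[
a_0=\chi\sigma+\chi B^\top(1+A)^d(i\lambda-A)^{-1}C .
\]
By \eqref{eq:duh}, the difference of the two kernels satisfies \eqref{eq:neg}. By Leibniz's rule the second entry of $T$ is $1-\chi-\sum_{j=1}^d\binom djh^j\chi^{(j)}(1+D)^{-j}\equiv1-\chi$.

Finally, $\sqrt h\,T\xi$ arises by applying $(1+D)^d$ to the process $\chi Y_N+\sqrt h(1-\chi)(1+D)^{-d}\xi_2$, and $(1-D)^d$ is a bijection of the Schwartz space. The values of $T\xi$ at other test functions are almost sure limits of its values at Schwartz functions. This proves the remaining claims.
\end{proof}

\section{Gaussian sequences with a common time-varying spectrum}\label{sec4}

\begin{Definition}
A zero $\zeta=(t_0,\lambda_0)\in Z$ is simple of order $k\in[1,\infty)$ if $\partial_zG(t_0,i\lambda_0)\ne0$ and the root $\rho(t)$ of $G(t,\cdot)$ through $i\lambda_0$ satisfies
\[
|\re\rho(t)|=|t-t_0|^k\gamma(t)
\]
near $t_0$, with $\gamma$ positive and Lipschitz. Its type is $\beta=(\beta_-,\beta_+)\in\{-1,1\}^2$, where $\beta_-$ is the sign of $\re\rho$ just before $t_0$ and $\beta_+$ is the sign of $-\re\rho$ just after $t_0$. A zero of type $(-1,-1)$ is called an outward crossing.
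\end{Definition}

At an outward crossing the root passes from the left to the right half-plane. Type $(1,1)$ is a crossing in the other direction, and for the two remaining types the root stays on one side.

The spectral density determines the rational function $G(t,z)G(t,-z)$, whose roots near $i\lambda_0$ are $\rho(t)$ and $-\overline{\rho(t)}$. Hence $f$ determines whether a zero is simple, as well as $\operatorname{Im}\rho$, $|\re\rho|$ and the order. It does not determine the type.

For $\beta\in[-1,1]^2$ we put $\tau=1/(k+1)$, $\alpha_\pm=(1-\tau)(1+\beta_\pm)/2$ and
\[
\Delta_k(\beta)=\frac1{\Gamma(\alpha_-)\Gamma(\alpha_++\tau)}+\frac1{\Gamma(\alpha_-+\tau)\Gamma(\alpha_+)} .
\]
This function is continuous, vanishes at $(-1,-1)$ and is positive elsewhere.

\begin{Theorem}\label{thm:hell}
Let $L$ be a Brownian motion, and let $P_N^1$ and $P_N^2$ be the path laws of two regular sequences with the same spectral density. Suppose that every $\zeta\in Z$ is simple of some order $k(\zeta)$, and let $\beta^1_\zeta$ and $\beta^2_\zeta$ be its types in the two sequences.
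\begin{enumerate}[label=(\alph*)]
\item If some zero is an outward crossing for exactly one of the sequences, they separate.
\item If neither sequence has an outward crossing, then for every $s\in(0,1)$
\begin{equation}\label{eq:main}
\lim_{N\to\infty}H_s(P_N^1,P_N^2)=\prod_{\zeta\in Z}\left(\frac{\Delta_{k(\zeta)}(\beta^1_\zeta)^{1-s}\,\Delta_{k(\zeta)}(\beta^2_\zeta)^{s}}{\Delta_{k(\zeta)}\big((1-s)\beta^1_\zeta+s\beta^2_\zeta\big)}\right)^{1/2}.
\end{equation}
The sequences are then mutually contiguous. They merge if and only if $\beta^1_\zeta=\beta^2_\zeta$ for all $\zeta\in Z$.
\end{enumerate}
\end{Theorem}

The set $Z$ is finite here, being compact and discrete. The points $(t_0,\lambda_0)$ and $(t_0,-\lambda_0)$ give separate factors if $\lambda_0\ne0$.

\subsection{A single moving average root}\label{sec41}

Consider a simple zero $\zeta$ of order $k$, shift time so that $t_0=0$, and write $\rho=-b+i\omega$. As a simple root, $\rho$ is Lipschitz. Choose $t_-<0<t_+$ close to $0$ such that $|b(t_-)|=|b(t_+)|=:\kappa$ and $|t\gamma'(t)|\le k\gamma(t)$ almost everywhere on $[t_-,t_+]$. We extend $\rho$ from this interval by constants and put
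\[
M=(D-i\omega+\kappa)^{-1}(D-\rho)=I+(D-i\omega+\kappa)^{-1}(b-\kappa),\qquad m=\frac{i\lambda-\rho}{i\lambda-i\omega+\kappa}.
\]
The function $m\in\Sy$ vanishes only at $\zeta$. The inverse in $M$ has the kernel $h^{-1}1_{\{u<t\}}\exp(-h^{-1}\int_u^t(\kappa-i\omega))$. By \eqref{eq:lip} and \eqref{eq:neg} it differs negligibly from $\Op(1/(i\lambda-i\omega+\kappa))$, so that $M\equiv\Op(m)$. Conjugation with the unitary multiplier $\exp(ih^{-1}\int_0^t\omega)$ removes $\omega$ from $M$. We therefore take $\omega=0$ in the next two proofs.

\begin{Lemma}\label{lem:inv}
For an outward crossing, $M^*$ has a non-zero null vector. For the other three types, $M$ has a moderate right inverse.
\end{Lemma}

\begin{proof}
In the first case $(\kappa-D)\exp(h^{-1}\int_0^tb)$ is a non-zero element of $L^2$, and it is annihilated by $M^*=(b-D)(\kappa-D)^{-1}$.

In the other cases let
\[
Q\varphi(t)=\frac1h\int_{t_*}^t\exp\Big(-\frac1h\int_u^tb\Big)\varphi(u)\,du,
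\]
where $t_*=-\infty$ if $b\ge0$, $t_*=\infty$ if $b\le0$, and $t_*=0$ for type $(1,1)$. Then $(D+b)Q=I$, so $I+Q(\kappa-b)$ is a right inverse of $M$. In all three cases $|Q(t,u)|\le h^{-1}\exp(-h^{-1}|\int_u^t|b|\,|)$.

Let $n=\max(|t|,|u|)$. At least a quarter of the interval between $u$ and $t$ has distance at least $n/2$ from $0$. Hence $|\int_u^t|b|\,|\gtrsim|t-u|\min(1,n)^k$. For $u\notin[t_-,t_+]$ the number $n$ is bounded below, so this part of the kernel defines a uniformly bounded operator. Since $n\ge|t-u|/2$, the other part has squared Hilbert-Schmidt norm
\[
\lesssim h^{-2}\int_\R\exp\big(-\varepsilon|x|\min(1,|x|)^k/h\big)dx\lesssim h^{\tau-2}
\]
for some $\varepsilon>0$. Thus $Q$ is moderate.
\end{proof}

\begin{Proposition}\label{prop:one}
Let $M_1$ and $M_2$ have the same $\omega$ and $|b|$, and types $\beta^1,\beta^2\ne(-1,-1)$. With $\bar\beta=(1-s)\beta^1+s\beta^2$,
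\[
H_s(M_1,M_2)\longrightarrow\Delta_k(\beta^1)^{1-s}\Delta_k(\beta^2)^s/\Delta_k(\bar\beta).
\]
\end{Proposition}

\begin{proof}
For $\beta\in[-1,1]^2$ let $V_\beta=b^2-\kappa^2+h\beta_\pm|b'|$ on $\{\pm t>0\}$. This function is bounded, has compact support and is affine in $\beta$. From $(D+b)(b-D)=-D^2+b^2+hb'$ we get
\[
M_jM_j^*=I+(\kappa+D)^{-1}V_{\beta^j}(\kappa-D)^{-1}.
\]
The second term is a product of two Hilbert-Schmidt operators, and $M_jM_j^*$ is invertible by Lemma \ref{lem:inv}. Let $\mathcal D(\beta)=\det(I+(\kappa+D)^{-1}V_\beta(\kappa-D)^{-1})$. By (H2),
\[
H_s(M_1,M_2)=\mathcal D(\beta^1)^{1-s}\mathcal D(\beta^2)^s/\mathcal D(\bar\beta).
\]
The Jost-Pais formula on the line (\cite{JP}, \cite[Section 4]{GM}) states that $\mathcal D(\beta)=\frac h{2\kappa}(u_-'u_+-u_-u_+')$, where $u_\pm$ solves $(\kappa^2-D^2+V_\beta)u=0$ and equals $e^{\mp\kappa t/h}$ near $\pm\infty$.

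Put $\ell=(h/\gamma(0))^\tau$ and substitute $t=\pm\ell x$ with $x\ge0$. On either half-line the equation becomes
\[
u''=(w^2+\beta_\pm w')u,\qquad w(x)=\ell h^{-1}|b(\pm\ell x)|.
\]
Here $0\le w'\le2kw/x$, and $w'=0$ for large $x$. As $h\to0$ we have $w\to x^k$ and $w'\to kx^{k-1}$ in $L^\infty_{loc}([0,\infty))$.

Write $u=v\exp(-\int_0^xw)$, normalized by $v=1$ for large $x$. This changes $u_\pm$ by factors that do not depend on $\beta$. We have $v''-2wv'=(1+\beta_\pm)w'v$, and integrating from the right shows that $v'\le0$ and $v\ge1$. So $y=-v'/v$ is non-negative, vanishes for large $x$ and solves
\begin{equation}\label{eq:ric}
y'=2wy+y^2-(1+\beta_\pm)w'.
\end{equation}
Since $w(0)=0$, we obtain, with $c_h$ independent of $\beta$,
\begin{equation}\label{eq:jost}
\mathcal D(\beta)=c_h\,v_-(0)v_+(0)\big(y_-(0)+y_+(0)\big),\qquad\log v_\pm(0)=\int_0^\infty y_\pm .
\end{equation}

Equation \eqref{eq:ric} gives
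\[
y(x)\le2\int_x^\infty w'(r)\exp\Big(-2\int_x^rw\Big)dr\le\frac{2k}x,
\]
and $y(x)\le y(1)+2w(1)$ for $x\le1$. Hence $y$ and $y'$ are locally bounded, uniformly in $h$. By the Arzel\`a-Ascoli theorem, every sequence $h\to0$ has a subsequence along which $y$ converges locally uniformly to a solution $y_\infty\ge0$ of \eqref{eq:ric} with $w=x^k$. Then $\exp(-\int_0^x(r^k+y_\infty(r))dr)$ solves $u''=(x^{2k}+\beta_\pm kx^{k-1})u$ and tends to zero. Such a solution is unique up to a factor, because the coefficient tends to infinity. So $y\to y_\infty$ as $h\to0$.

The substitution $r=2\tau x^{k+1}$ turns the limiting equation for $v$ into Kummer's equation $rv_{rr}+(1-\tau-r)v_r-\alpha_\pm v=0$. Hence $y_\infty=-v_\infty'/v_\infty$ with $v_\infty(x)=U(\alpha_\pm,1-\tau,2\tau x^{k+1})$, where $U$ is Tricomi's function. By \cite[Section 13.2]{NIST}, $U(\alpha,1-\tau,r)\sim r^{-\alpha}$ as $r\to\infty$, and
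\[
U(\alpha,1-\tau,r)=\frac{\Gamma(\tau)}{\Gamma(\alpha+\tau)}+\frac{\Gamma(-\tau)}{\Gamma(\alpha)}r^\tau+O(r),\qquad r\to0.
\]
Therefore
\begin{equation}\label{eq:kum}
v_\infty(0)=\frac{\Gamma(\tau)}{\Gamma(\alpha_\pm+\tau)},\qquad v_\infty(0)y_\infty(0)=\frac{|\Gamma(-\tau)|(2\tau)^\tau}{\Gamma(\alpha_\pm)} .
\end{equation}

The integrals in \eqref{eq:jost} may diverge as $h\to0$, but only one combination of them is needed. On a fixed half-line let $y^1,y^2,\bar y$ belong to $\beta^1,\beta^2,\bar\beta$, and put $\delta=(1-s)y^1+sy^2-\bar y$. The terms with $w'$ cancel in \eqref{eq:ric}, so $|\delta'-2w\delta|\le4k^2/x^2$. As $\delta$ vanishes for large $x$ and $w$ is non-decreasing, $|\delta(x)|\le2k^2/(w(1)x^2)$ for $x\ge1$. Dominated convergence gives
\[
\int_0^\infty\delta\longrightarrow(1-s)\log v^1_\infty(0)+s\log v^2_\infty(0)-\log\bar v_\infty(0).
\]
There is no contribution from infinity because $\alpha_\pm$ is affine in $\beta_\pm$. In the ratio of determinants we may thus replace $v_\pm(0)$ and $y_\pm(0)$ by the values from \eqref{eq:kum}. This turns \eqref{eq:jost} into a multiple of $\Delta_k(\beta)$ with a factor independent of $\beta$.
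\end{proof}

\subsection{General state space models}

We add independent white noise coordinates and move each zero into a coordinate of its own.

\begin{proof}[Proof of Theorem \ref{thm:hell}]
Fix an inner or outer cut-off, and let $T_j$ and $a_j$, $j=1,2$, be the operators and row vectors of Section \ref{sec3}. Their Euclidean norms agree, $|a_1|=|a_2|=:|a|$. Write $Z=\{\zeta_1,\dots,\zeta_n\}$, and let $M_{jl}$ and $m_{jl}$ be the objects of Section \ref{sec41} for $\zeta_l$, with the same $t_\pm$ for both sequences. Put
\[
M_j=I\oplus M_{j1}\oplus\dots\oplus M_{jn},\qquad m_j=\diag(1,m_{j1},\dots,m_{jn}),\qquad\Lambda=\diag(|a|,1,\dots,1),
\]
with coordinates numbered $0,\dots,n$. The entrywise modulus $|m|$ of $m_j$ does not depend on $j$.

Let $\Pi_l$ be the permutation matrix that exchanges the coordinates $0$ and $l$. Take real $\psi_l\in C_c^\infty(\R^2)$ with disjoint supports and $\psi_l=1$ near $\zeta_l$. Then $\Pi=\exp(\frac{i\pi}2\sum_l\psi_l(I-\Pi_l))\in\Sy$ is unitary and equals $\Pi_l$ near $\zeta_l$. Off $Z$ we define
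\[
E=\Lambda\Pi|m|^{-1},\qquad\Theta_j=m_j^{-1}|m|\,\Pi^*\Lambda^{-1}(a_j\oplus I_n).
\]
Then $a_j\oplus I_n=Em_j\Theta_j$ and $\Theta_j\Theta_j^*=I$.

Near $\zeta_l$, dividing the numerator in \eqref{eq:pq} by its simple root factor gives $a_j=(m_{jl}e_j,0)$, where $e_j$ has no zero and has the local regularity required in $\Sy$. Since $\Pi=\Pi_l$ there, the vanishing factors enter $E$ and $\Theta_j$ only through
\[
\frac{|a|}{|m_{jl}|}=|e_j|\qquad\text{and}\qquad\frac{|m_{jl}|\,a_j}{m_{jl}\,|a|}=\Big(\frac{e_j}{|e_j|},0\Big).
\]
Hence $E$, $E^{-1}$ and $\Theta_j$ extend to elements of $\Sy$.

By Lemma \ref{lem:calc}(a), $\Op(E)$ has a uniformly bounded inverse. Moreover, the operator $O_j=(\Op(\Theta_j)\Op(\Theta_j)^*)^{-1/2}\Op(\Theta_j)$ satisfies $O_j\equiv\Op(\Theta_j)$ and $O_jO_j^*=I$. With Proposition \ref{prop:T} we arrive at
\[
\hat T_j:=\Op(E)^{-1}(T_j\oplus I_n)=M_jO_j+R_j
\]
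with negligible $R_j$. By (H1), $H_s(T_1,T_2)=H_s(\hat T_1,\hat T_2)$.

(a) Suppose that $\zeta_l$ is an outward crossing for the first sequence only. Let $\varphi$ be a unit null vector of $M_{1l}^*$, placed in coordinate $l$, and let $S$ be a moderate right inverse of $M_{2l}$. Then $\norm{\hat T_1^*\varphi}=O(h)$ and $\norm{\hat T_2^*\varphi}\ge\norm S^{-1}-O(h)$. By \eqref{eq:mod}, the ratio of these two standard deviations tends to zero, so $H_{1/2}(T_1,T_2)\to0$. For an inner cut-off, Proposition \ref{prop:T} gives $H_{1/2}(P_N^1,P_N^2)^2\le H_{1/2}(T_1,T_2)$, which proves (a).

(b) Now $M_j$ has a moderate right inverse $S_j$, and
\[
\hat T_j=M_jO_j(I+O_j^*S_jR_j),\qquad\norm{O_j^*S_jR_j}_2\to0 .
\]
By (H3) and (H1),
\[
H_s(T_1,T_2)=H_s(M_1,M_2)+o(1)=\prod_{l=1}^nH_s(M_{1l},M_{2l})+o(1).
\]
By Proposition \ref{prop:one}, this tends to the square of the right side of \eqref{eq:main}, whichever cut-off is used. By Proposition \ref{prop:T}, $H_s(P_N^1,P_N^2)^2$ lies between the values of $H_s(T_1,T_2)$ for an outer and for an inner cut-off. This proves \eqref{eq:main}. The limit tends to $1$ as $s\to0$ and as $s\to1$, which gives contiguity.

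It remains to show that different types give a factor below $1$ at $s=\frac12$. The reflection formula for the Gamma function yields
\[
\Delta_k(1,-1)=\Delta_k(-1,1)=\frac{\sin\pi\tau}\pi,\qquad\Delta_k(0,0)=\frac2\pi\cos\frac{\pi\tau}2,\qquad\Delta_k(1,1)=\frac2{\Gamma(1-\tau)} .
\]
For the types $(1,-1)$ and $(-1,1)$, the fraction in \eqref{eq:main} therefore equals $\sin(\pi\tau/2)$. The inequality of arithmetic and geometric means gives
\[
\Delta_k(1,0)^2=\Delta_k(0,1)^2\ge\frac{4\cos(\pi\tau/2)}{\pi\Gamma(1-\tau)} .
\]
So for $(1,1)$ against $(1,-1)$ or $(-1,1)$, the fraction is at most $\sin(\pi\tau/2)^{1/2}<1$.
\end{proof}

\begin{Example}
Consider Gaussian tvCARMA(2,1) sequences with $p(z)=(z+1)^2$ and $q_j(t,z)=z+b_j(t)$, where $b_j$ is constant on each side of $[0,1]$. Put $x=t-\frac12$. In each row of the table the two spectral densities agree.
\[
\begin{array}{cc|l}
b_1&b_2&\lim_N H_{1/2}(P_N^1,P_N^2)\\\hline
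|x|^k&-|x|^k&\big(\sin\frac{\pi}{2k+2}\big)^{1/2}\\[3pt]
x&|x|&(2\pi^{-3/2})^{1/4}\Big(\frac1{\sqrt\pi\,\Gamma(3/4)}+\frac1{\Gamma(1/4)}\Big)^{-1/2}\approx0.902\\[3pt]
-x&|x|&0
\end{array}
\]
The last two rows compare a model with the version in which the root has been reflected into the closed left half-plane.
\end{Example}

\section{Determination by the limiting kernel and by the spectrum}\label{sec5}

We return to a general L\'evy process and allow arbitrary zeros.

\begin{Definition}
A zero $\zeta\in Z$ of an analytic regular sequence is admissible if it is isolated in $Z$, if the map $(t,\lambda)\mapsto G(t,i\lambda)$ has a non-zero first partial derivative at $\zeta$, and if the winding number of this map along a small counterclockwise circle around $\zeta$ is non-negative.
\end{Definition}

\begin{Theorem}\label{thm:det}
Let $Y_N$ be an analytic regular sequence.
\begin{enumerate}[label=(\alph*)]
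\item $Y_N$ is determined by its limiting kernel if and only if $\Sigma>0$ and every $\zeta\in Z$ is admissible.
\item $Y_N$ is determined by its time-varying spectral density if and only if $\nu=0$ and $Z=\emptyset$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Let $x=t-\frac12$. The moving average polynomials $z+x$ and $z\pm x^2$ have admissible zeros. So does $(z^2+1)^2+xz$, although its roots $\pm i$ at $x=0$ are double. The zero of $z-x$ has winding number $-1$, and the zero of $(z+x)^2$ has vanishing gradient, so neither is admissible.
\end{Remark}

With $p$ and $q$ from \eqref{eq:pq}, we call the tvCARMA sequence with polynomials $p(t,z)$ and $q(t,-z)$ the \emph{reflected sequence}. It is regular and has the same spectral density as $Y_N$.

\begin{Lemma}\label{lem:local}
Let $\zeta\in Z$ be a zero of an analytic regular sequence, and fix a cut-off.
\begin{enumerate}[label=(\alph*)]
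\item Let $\zeta$ be admissible, and let $\psi\in C_c^\infty(\R^2)$ be supported close enough to $\zeta$. Then there is a moderate $Q$ with $\norm{TQ-\Op(\psi)}\to0$.
\item Suppose that $\zeta$ is not admissible, and let $c\in\Sy$ be smooth with $c(\zeta)\ne0$. Then there are uniformly bounded $\varphi_h\in L^2$ with $\norm{T^*\varphi_h}=O(h)$ and $\liminf\norm{\Op(c)^*\varphi_h}>0$.
\item Let $\zeta$ be admissible, and let $\tilde T$ belong to the reflected sequence. Then there are $\varphi_h\in L^2$ such that $\norm{\tilde T^*\varphi_h}/\norm{T^*\varphi_h}$ has a limit different from $1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\zeta=(t_0,\lambda_0)$. If $\psi\in C_c^\infty(\R^2)$ is supported near $\zeta$, then
\[
\Op(\psi)T\equiv(\Op(\psi a_0),0),\qquad T\binom{\Op(\psi)}{0}\equiv\Op(\psi a_0).
\]
We use $T$ and $\tilde T$ only through these relations, and $c$ only through $\Op(\psi)\Op(c)\equiv\Op(\psi c)$. The functions on the right lie in $C_c^\infty(\R^2)$. By Lemma \ref{lem:calc}(b) we may therefore rotate the $(t,\lambda)$-plane by $\mathsf r$, at the cost of replacing the operators $M,S$ and the vectors $u$ below by $\F^{-1}M\F$, $\F^{-1}S\F$ and $\F^{-1}u$. The rotation preserves winding numbers.

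If the gradient of $a_0$ at $\zeta$ is non-zero, we can thus assume that $\partial_\lambda a_0(\zeta)\ne0$. The holomorphic implicit function theorem then gives
\begin{equation}\label{eq:fact}
a_0=(i\lambda-\rho(t))\,e(t,\lambda),\qquad\rho=-b+i\omega,
\end{equation}
near $\zeta$, with $\rho$ and $e$ analytic and $e(\zeta)\ne0$. The zero is isolated unless $b$ vanishes identically. If it is isolated, $b$ vanishes at $t_0$ to a finite order $k$, and the winding number is that of $b(t)+i(\lambda-\omega(t))$. This equals $-1$ if $b$ changes from positive to negative, and $0$ or $1$ otherwise. When Lemma \ref{lem:calc}(c) is used, we extend $\rho$ from a neighbourhood of $t_0$ to an element of $C_c^\infty(\R)$.

(a) Let $M$ and $m$ be as in Section \ref{sec41}. By Lemma \ref{lem:inv}, $M$ has a moderate right inverse $S$. Near $\zeta$ we have $a_0=me_0$ with $e_0$ smooth and non-zero. Hence
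\[
T\binom{\Op(\psi/e_0)}{0}\equiv\Op(\psi m)\equiv\Op(\psi)M .
\]
Multiplying by $S$ from the right and using \eqref{eq:mod} proves (a).

(b) Take $\psi$ with small support and $\psi=1$ near $\zeta$. We construct a real function $\omega$ with $\omega(t_0)=\lambda_0$ and unit vectors $u\in C_c^\infty(\R)$, supported in an arbitrarily small fixed interval around $t_0$, such that
\begin{equation}\label{eq:qm}
\norm{\Op(\psi a_0)^*u}=O(h),\qquad\norm{(D-i\omega)u}\to0 .
\end{equation}
Then $\varphi_h=\Op(\psi)^*u$ has the required properties, the second one by \eqref{eq:loc} applied to $\psi c$.

Suppose first that the gradient vanishes. Taylor's formula gives
\[
\psi a_0=\sum_{j=0}^2(t-t_0)^{2-j}(i\lambda-i\lambda_0)^jc_j,\qquad c_j\in C_c^\infty(\R^2).
\]
Take $\omega=\lambda_0$ near $t_0$ and $u=h^{-1/4}\eta((t-t_0)/\sqrt h)e^{i\lambda_0t/h}$ with a unit vector $\eta\in C_c^\infty(\R)$. Each factor $t-t_0$ or $D-i\lambda_0$ applied to $u$ contributes $\sqrt h$. So \eqref{eq:div} gives \eqref{eq:qm}.

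Otherwise \eqref{eq:fact} holds, and $b$ vanishes identically or changes from positive to negative. Let $u$ be the normalization of $\eta(t)\exp(-h^{-1}\int_{t_0}^t\bar\rho)$, where $\eta$ has small support and equals $1$ near $t_0$. The modulus of the exponential does not increase as $t$ moves away from $t_0$. Since $(D-\rho)^*=-D-\bar\rho$ annihilates the exponential, $\norm{(D-\rho)^*u}=O(h)$. Also $\norm{bu}\to0$, because either $b=0$ or $u$ concentrates at $t_0$. Now \eqref{eq:qm} follows from \eqref{eq:div} and the identity $(D-\rho)^*=b-(D-i\omega)$.

(c) The function $\tilde a_0$ of the reflected sequence is $\overline{a_0}$ times a smooth function of modulus one. Hence $\tilde a_0=(i\lambda+\bar\rho)\tilde e$ near $\zeta$, with $|\tilde e|=|e|$. Let $b(t)\sim b_0(t-t_0)^k$, take a real unit vector $\eta\in C_c^\infty((1,2))$, and put
\[
u=h^{-\tau/2}\eta\Big(\frac{t-t_0}{h^\tau}\Big)\exp\Big(\frac ih\int_{t_0}^t\omega\Big),\qquad v_\pm=\big(\pm b-(D-i\omega)\big)u .
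\]
Then $h^{\tau-1}\norm{v_\pm}\to\norm{\pm b_0x^k\eta-\eta'}$. Both limits are positive, and their squares differ by $2kb_0\int x^{k-1}\eta^2\,dx\ne0$. Moreover $\norm{(D-i\omega)v_\pm}=O(h^{2-2\tau})$. With $\psi$ as in (b) and $\varphi_h=\Op(\psi/|e|)^*u$, formulas \eqref{eq:div} and \eqref{eq:loc} give
\[
\norm{T^*\varphi_h}=\norm{\Op(\psi e/|e|)^*v_+}+O(h)=(1+o(1))\norm{v_+}.
\]
In the same way $\norm{\tilde T^*\varphi_h}=(1+o(1))\norm{v_-}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
\emph{Sufficiency in (a).} Use an outer cut-off. The set $Z$ is finite. For each $\zeta\in Z$ take $\psi_\zeta$ and $Q_\zeta$ from Lemma \ref{lem:local}(a), with disjoint supports and $\psi_\zeta=1$ near $\zeta$. The operator
\[
Q=\Op\Big(\Big(1-\sum_\zeta\psi_\zeta\Big)\frac{a^*}{|a|^2}\Big)+\sum_\zeta Q_\zeta
\]
is moderate, and $\norm{TQ-I}\to0$. So $Q(TQ)^{-1}$ is a moderate right inverse of $T$. Since $T$ is real, the real part $S$ of this operator is one as well.

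If $\tilde T$ belongs to a regular sequence with the same limiting kernel, then $\tilde T\equiv T$ by Proposition \ref{prop:T}. Hence
\[
\tilde T=T(I+K),\qquad K=S(\tilde T-T),\qquad\norm K_2\to0,
\]
and it suffices to show that $\xi$ and $(I+K)\xi$ merge. Write $\xi=\sqrt\Sigma\,\xi_W+\xi_J$. The field $K\xi_J$ is a random element of $L^2\oplus L^2$ with $\mathbb E\norm{K\xi_J}^2\le\Sigma_L\norm K_2^2$. Condition on $\xi_J$. Replacing $(I+K)\xi_W$ by $\xi_W$ changes the conditional law by $o(1)$ in total variation, by (H3), and this bound does not depend on $\xi_J$. Removing the shift $K\xi_J$ afterwards costs at most $\norm{K\xi_J}/\sqrt\Sigma$, by the Cameron-Martin formula. Taking expectations proves the claim.

\emph{Necessity in (a).} Choose a real $\vartheta\in C_c^\infty(\R)$ with $\vartheta(t)=t$ on $[0,1]$, and put
\[
Y_N^\sharp=\sqrt h\,\big(\vartheta(1+D)^{-d}-(1+D)^{-d}\vartheta\big)\xi_1,\qquad Y^\theta_N=Y_N+\theta Y_N^\sharp,\quad\theta>0 .
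\]
Let $(A_\circ,B_\circ,C_\circ)$ be the constant CAR($d$) triple with polynomial $(1+z)^d$. Then $Y^\theta_N$ has the coefficients $A\oplus A_\circ\oplus A_\circ$, $(B,\theta\vartheta B_\circ,-\theta B_\circ)$ and $(C,C_\circ,\vartheta C_\circ)$. It is regular and has the same $g$ and $\sigma$ as $Y_N$. By Leibniz's rule,
\begin{equation}\label{eq:sharp}
(1+D)^dY_N^\sharp=\sqrt h\,\sum_{j=1}^d\binom djh^j\vartheta^{(j)}(1+D)^{-j}\xi_1 .
\end{equation}

We first treat $\Sigma=0$. By the proof of Proposition \ref{prop:T}, for any regular sequence the process $(1+D)^{d-1}Y_N$ has the jumps $\sigma(t)(L(Nt)-L(Nt-))$. So the path on $[0,1]$ determines $J$ on $[0,N]$, through a map that is the same for all sequences with the same $d$ and $\sigma$. If $\Sigma=0$, then $L=J$, and
\[
Y_N(t)-B(t)^\top\int_0^{Nt}\Psi_N(Nt,u)C(\tfrac uN)L(du),\qquad0<t<1,
\]
is a functional of the path. It equals $B(t)^\top\Psi_N(Nt,0)$ times a random vector, so it is smooth in $t$. Applied to the path of $Y_N^\theta$, the same functional gives this smooth function plus $\theta Y_N^\sharp$. By \eqref{eq:sharp}, $(1+D)^dY_N^\sharp$ is a non-zero multiple of $\int_{-\infty}^{Nt}e^{-(Nt-u)}L(du)$ on $(0,1)$. This has a jump with probability tending to one. Hence $Y_N$ and $Y_N^\theta$ separate.

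Now let $\Sigma>0$, and let $\zeta$ be a zero that is not admissible. For an inner cut-off, \eqref{eq:sharp} and $(1+D)^d\chi(1+D)^{-d}=\chi+O(h)$ show that the operator of $Y_N^\theta$ is
\[
T^\theta=T+\theta h\,(\Op(c),0)+O(\theta h^2),\qquad c=\frac{d\cdot\chi(t)}{1+i\lambda}.
\]
Take $\varphi_h$ from Lemma \ref{lem:local}(b). The variables $X=h^{-1}\langle T\xi,\varphi_h\rangle$ have bounded second moments, so $P(|X|\le x_1)\ge\frac34$ for some fixed $x_1$. The variable $X^\theta=h^{-1}\langle T^\theta\xi,\varphi_h\rangle$ has an independent centred Gaussian summand with second moment $\Sigma h^{-2}\norm{(T^\theta)^*\varphi_h}^2$. The lower limit of this quantity as $h\to0$ tends to infinity with $\theta$. For a large fixed $\theta$ we thus get $P(|X^\theta|\le x_1)\le\frac14$ for all large $N$. By Proposition \ref{prop:T}, $Y_N$ and $Y_N^\theta$ do not merge.

\emph{Part (b).} Sufficiency is Theorem \ref{thm:hell}(b) with an empty product. Conversely, let $Y_N$ be determined by $f$. Then it is determined by $g$, so all zeros are admissible by (a).

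Suppose that $\nu\ne0$. The tvCARMA sequence with polynomials $(z+1)p$ and $(z-1)q$ is regular and has the same $f$ and $\sigma$. Its limiting kernel $\tilde g$ differs from $g$ at every time, so there is $x>0$ with $\int_0^xg(\frac12,u)du\ne\int_0^x\tilde g(\frac12,u)du$. The pair
\[
\big(Y_N(\tfrac12),\ J(\tfrac N2)-J(\tfrac N2-x)\big)
\]
is a functional of the path, and the functional is the same for both sequences. By \eqref{eq:duh} it converges in law to $(\int g(\frac12,-u)L(du),\,J(0)-J(-x))$. The covariance of this limit is $(\Sigma_L-\Sigma)\int_0^xg(\frac12,u)du$. It changes when $g$ is replaced by $\tilde g$, which contradicts merging. Hence $\nu=0$.

Finally suppose that $Z\neq\emptyset$. Use an inner cut-off and take $\varphi_h$ from Lemma \ref{lem:local}(c). The variables $\langle T\xi,\varphi_h\rangle$ and $\langle\tilde T\xi,\varphi_h\rangle$ are centred Gaussian vectors in $\R^2$, and the ratio of their second moments does not tend to one. So they do not merge, and neither do $Y_N$ and the reflected sequence. This contradiction completes the proof.
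\end{proof}

Part (a) yields an asymptotic counterpart of the equivalence of state space and CARMA models in \cite{SS}. No controllability is needed.

\begin{Corollary}
Let $\Sigma>0$, and let $Y_N$ be an analytic regular sequence all of whose zeros are admissible. Then $Y_N$ merges with the tvCARMA sequence that has the polynomials \eqref{eq:pq}.
\end{Corollary}

\begin{proof}
That sequence is regular and has the same limiting kernel.
\end{proof}

\begin{Remark}
Theorem \ref{thm:hell} leaves out the case in which both sequences have the same non-empty set of outward crossings. No formula in terms of the limiting kernels can cover this case. Indeed, an analytic regular sequence with an outward crossing merges with itself, but by Theorem \ref{thm:det}(a) it fails to merge with another sequence that has the same limiting kernel.
\end{Remark}

\begin{thebibliography}{99}
\bibitem{BSS} A. Bitter, R. Stelzer and B. Str\"oh. Continuous-time locally stationary time series models. arXiv:2104.13796 (2021).
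\bibitem{Bo} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.
\bibitem{BMR} C. Butucea, A. Meister and A. Rohde. Asymptotic equivalence of locally stationary processes and bivariate Gaussian white noise. arXiv:2410.05751 (2024).
\bibitem{D} R. Dahlhaus. On the Kullback-Leibler information divergence of locally stationary processes. \emph{Stochastic Process. Appl.} 62 (1996), 139--168.
\bibitem{DSZ} N. Dencker, J. Sj\"ostrand and M. Zworski. Pseudospectra of semiclassical (pseudo-)differential operators. \emph{Comm. Pure Appl. Math.} 57 (2004), 384--415.
\bibitem{GM} F. Gesztesy and K. A. Makarov. (Modified) Fredholm determinants for operators with matrix-valued semi-separable integral kernels revisited. \emph{Integral Equations Operator Theory} 47 (2003), 457--497.
\bibitem{Ha} M. Hallin. Spectral factorization of nonstationary moving average processes. \emph{Ann. Statist.} 12 (1984), 172--192.
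\bibitem{Ho} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators IV}. Springer, 1985.
\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.
\bibitem{JP} R. Jost and A. Pais. On the scattering of a particle by a static potential. \emph{Phys. Rev.} 82 (1951), 840--851.
\bibitem{LR} K. S. Lii and M. Rosenblatt. Deconvolution and estimation of transfer function phase and coefficients for nongaussian linear processes. \emph{Ann. Statist.} 10 (1982), 1195--1208.
\bibitem{NIST} F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark (eds.). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\bibitem{SS} E. Schlemm and R. Stelzer. Multivariate CARMA processes, continuous-time state space models and complete regularity of the innovations of the sampled processes. \emph{Bernoulli} 18 (2012), 46--63.
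\bibitem{StS} R. Stelzer and B. Str\"oh. Asymptotics of time-varying processes in continuous-time using locally stationary approximations. arXiv:2105.00223 (2021).
\bibitem{St} B. Str\"oh. Statistical inference for continuous-time locally stationary processes using stationary approximations. arXiv:2105.04390 (2021).
\bibitem{V} A. Voros. Exercises in exact quantization. \emph{J. Phys. A} 33 (2000), 7423--7450.
\end{thebibliography}

\end{document}
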